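# Compatible Globally Linear Quantile Regressions: A Classification for Continuous Densities on Convex Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

Globally concerned quantile regression takes conditional quantiles to be linear over a continuum of levels. We determine when such models can hold in several directions at once, for a random vector whose density is continuous and positive on an open convex set and zero elsewhere. No moments or derivatives are assumed. For two variables and an interval of levels symmetric about 1/2, either both regressions are location–scale models or all of their quantile lines are tangent to one conic. When every variable is regressed on all the others at all levels, we obtain a complete classification in every dimension. The vector splits into independent blocks. Up to affine changes of the coordinates, each block is a single variable, a Gaussian vector, a vector of nested gamma sums under one of four normalizations, or a member of an explicit bivariate family. Only this last family escapes the location–scale form. It includes the two margins of a Dirichlet $2\times2$ table conditioned on its log odds ratio.

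**Key words and phrases:** Compatibility; Compositional data; Dirichlet distribution; Globally concerned quantile regression; Quantile graphical model

## 1. Introduction

Observational studies often record several quantities, none of which is the natural response. In a longitudinal microbiome study, a biomarker may be regressed on the log-ratios of a composition (Aitchison, 1982; Lin et al., 2014). A log-ratio may equally be regressed on the biomarker, or on the other log-ratios when an undetected abundance has to be imputed. Measurements at different visits may also be regressed on one another. A basic question is whether the models used in these analyses can be correct together.

For linear mean regression, many joint distributions allow this. Quantile regression (Koenker and Bassett, 1978) asks for more. In the globally concerned framework of Zheng et al. (2015), which Ma et al. (2023) developed for longitudinal data with compositional covariates, conditional quantiles are linear at every level in an interval. Its appeal is that each coefficient can vary with the level in its own way. In one direction, the only constraint is that the quantile planes do not cross (Yang and Tokdar, 2017). Regressions of each variable on all the others underlie quantile graphical models (Ali et al., 2016; Belloni et al., 2016). They also underlie iterative imputation, whose behavior depends on whether the conditional models are compatible with a joint distribution (Liu et al., 2014).

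Compatibility is well understood when the shape of the conditional distributions is restricted beforehand. Narumi (1923) studied bivariate densities with location–scale conditionals, and Besag (1974) treated exponential families; Arnold et al. (1999) give a general account. Wang and Ip (2008) checked given conditional densities through the local dependence function of Holland and Wang (1987). A globally linear quantile model has no fixed shape, since it contains one unknown function per coefficient. We are not aware of an earlier description of the compatible models of this kind, even for two variables.

In this work, we give that description for densities that are continuous and positive on an open convex support. We first consider two variables and an interval of levels symmetric about 1/2. Unless both regressions are location–scale models, all of their quantile lines touch a single conic. With many covariates, one linear reverse regression, for a covariate whose effect varies with the level, therefore confines the whole coefficient curve to a line or a plane conic. We then take all levels and all directions, and list the compatible distributions in every dimension. Heterogeneity beyond location and scale turns out to be possible, but only within a pair of variables that is independent of the rest.

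The main step shows that an unknown family of lines is algebraic. It resembles the theorems of Lie and of Graf and Sauer in web geometry (Pereira and Pirio, 2015). Those theorems start from an additive relation among functions of one variable, whereas our equation contains Jacobians that depend on two variables. We use instead that the local dependence function is rational along every quantile line, and compare the poles arising from the two regressions.

Parts of the resulting list have precedents. The bivariate location–scale case is essentially due to Narumi (1923). The Dirichlet cases rest on familiar independence properties (Geiger and Heckerman, 1997). The compatibility of the exceptional pairs is an independence-preserving property of a rational map, of the kind found by Hamza and Vallois (2016) and Sasada and Uozumi (2024), and we do not claim that property as new. In those works the map is given. Here it is unknown, and our contribution is to show that nothing outside the list can occur.

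Section 2 formulates the models and constructs the distributions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Methodology

### 2.1 Globally linear quantile regression in several directions

Let $\mathbf X=(X_1,\ldots,X_d)^\top$ with $d\ge2$. For example, $\mathbf X$ may collect a response and the log-ratios of a composition at one visit. Write $\mathbf X_{-j}$ for $\mathbf X$ without $X_j$. We say that $X_j$ *has linear quantiles on* $\Delta$ if, for almost every value of $\mathbf X_{-j}$,

$$
Q_{X_j}(\tau\mid \mathbf X_{-j})=\alpha_j(\tau)+\sum_{k\ne j}\beta_{jk}(\tau)X_k\qquad\text{for all }\tau\in\Delta. \tag{2.1}
$$

The *coefficient curve* is the map from $\tau$ to the vector of coefficients in (2.1), including the intercept. The regression is *location–scale* if this curve lies on a line. Its quantiles are then $\mu(\mathbf X_{-j})+\sigma(\mathbf X_{-j})q(\tau)$ with $\mu$ and $\sigma>0$ affine. When $\Delta=(0,1)$, the law with quantile function $q$ is the *error law*, defined up to an affine map.

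We use two conditions.

**(C1)** The vector has a Lebesgue density $f$ that is continuous and positive on an open convex set $\Omega$, and zero elsewhere.

**(C2)** $\Delta=(\epsilon,1-\epsilon)$ for some $0\le\epsilon<1/2$.

For a pair $(X,Y)$, we write the two regressions as

$$
Q_Y(u\mid x)=\alpha(u)+\beta(u)x,\qquad Q_X(v\mid y)=\gamma(v)+\delta(v)y,\qquad u,v\in\Delta. \tag{2.2}
$$

### 2.2 Gamma trees

Take a rooted forest on $\{1,\ldots,m\}$ and independent gamma variables $G_0,\ldots,G_m$ with unit scale and arbitrary shapes. Let $A_j$ be the sum of $G_i$ over $j$ and its descendants. A *gamma tree* is any of the vectors

$$
(A_1,\ldots,A_m),\qquad \frac{(A_1,\ldots,A_m)}{G_0+\cdots+G_m},\qquad \frac{(A_1,\ldots,A_m)}{G_0},\qquad \frac{(A_1,\ldots,A_m,1)}{G_0}.
$$

We call these types (T1)–(T4). Type (T2) consists of the relative abundances of nested groups in a Dirichlet composition. Type (T3) consists of their ratios to a reference part.

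### 2.3 Conic pairs

Choose an interval $I$ and constants $a,b,c$ in one of two ways:

**(P1)** $I=(0,1)$ and $a=b=-c=\theta-1$, where $\theta>0$ and $\theta\neq1$;

**(P2)** $I=(0,\infty)$ and $a,b,c\ge0$, with $c\ne ab$.

Let $f_X$ and $f_Y$ be positive probability densities on $I$ such that, for constants $k,l,\lambda$,

$$
x(a+cx)\frac{f_X'(x)}{f_X(x)}=k-a-\lambda x,\qquad y(b+cy)\frac{f_Y'(y)}{f_Y(y)}=l-b-\lambda y. \tag{2.3}
$$

Under (P1), these are any two beta densities whose parameters have the same sum. Under (P2), they are gamma densities if $c=0$, and scaled beta prime or inverse gamma densities with a common tail index if $c>0$.

Let $X\sim f_X$, and let $S$ be independent of $X$ with density

$$
g(s)\propto f_Y(s)\exp\Big(-k\int_0^s\frac{dr}{1+ar}\Big),\qquad s\in I. \tag{2.4}
$$

We call $(X,Y)$ a *conic pair* if

$$
Y=S+B(S)X,\qquad B(s)=\frac{s(b+cs)}{1+as}. \tag{2.5}
$$

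Lemma 6 shows that $g$ is integrable and that $Y\sim f_Y$. Since $c\neq ab$ in both cases, $B$ is not affine, so (2.5) is not a location–scale model.

## 3. Theoretical Results

Theorem 1 needs linearity only on an interval of levels, which may be arbitrarily short.

**Theorem 1.** *Suppose $(X,Y)$ satisfies (C1), and (2.2) holds with $\Delta$ as in (C2). Then one of the following holds.*

a. *Both regressions are location–scale on $\Delta$.*

b. *There is a nondegenerate real quadratic form $p$ on $\mathbb R^3$ such that*
$$
p\{\beta(u),-1,\alpha(u)\}=p\{-1,\delta(v),\gamma(v)\}=0\qquad\text{for all }u,v\in\Delta.
$$
*That is, the quantile lines of both regressions are tangent to one conic.*

The restriction extends to the coefficients of all other covariates.

**Corollary 1.** *Suppose (C1) and (C2) hold, and $X_1$ and $X_2$ have linear quantiles on $\Delta$. If $\beta_{12}$ is not constant on $\Delta$, then the whole coefficient curve $(\alpha_1,\beta_{12},\ldots,\beta_{1d})$ lies on a line or on a plane conic.*

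Theorem 2 is the main result.

**Theorem 2.** *Suppose $\mathbf X$ satisfies (C1). Then every $X_j$ has linear quantiles on $(0,1)$ if and only if the coordinates split into mutually independent blocks, each of which is, after reordering and invertible affine changes of individual coordinates,*

a. *a single variable;*

b. *a nonsingular Gaussian vector;*

c. *a gamma tree; or*

d. *a conic pair.*

Call $j$ and $k$ *neighbors* if $\beta_{jk}\not\equiv0$. When every coordinate has linear quantiles on $(0,1)$, this relation is symmetric and defines the graph of the quantile graphical model.

**Corollary 2.** *Suppose (C1) holds and every coordinate has linear quantiles on $(0,1)$. In a connected component with at least three vertices, every regression is location–scale. Its error law is normal, beta, beta prime, gamma or inverse gamma.*

**Corollary 3.** *A copula with a continuous positive density on $(0,1)^2$ has linear quantiles on $(0,1)$ in both directions if and only if it is the independence copula or has density*

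$$
c_\theta(x,y)=\frac{\theta-1}{\log\theta}\Big[\{1+(\theta-1)(x+y)\}^2-4\theta(\theta-1)xy\Big]^{-1/2}
$$

*for some $\theta>0$, $\theta\ne1$. In the latter case,*

$$
Q_Y(\tau\mid x)=(1-x)\frac{\theta^\tau-1}{\theta-1}+x\,\frac{\theta-\theta^{1-\tau}}{\theta-1}. \tag{3.1}
$$

## 4. Examples

**A composition with a fixed log-contrast.** Let $(W_{11},W_{10},W_{01},W_{00})$ be Dirichlet, with margins $X=W_{11}+W_{10}$ and $Y=W_{11}+W_{01}$. Their joint law is the bivariate beta law of Olkin and Trikalinos (2015). Now condition on

$$
\log W_{11}-\log W_{10}-\log W_{01}+\log W_{00}=\log\theta\neq0.
$$

Put $S=W_{01}/(1-X)$ and $S'=W_{11}/X$. The pair $(S,S')$ is independent of $X$, and the condition says that $S'=\theta S/\{1+(\theta-1)S\}$. Hence $Y=(1-X)S+XS'$ is increasing in $S$ and has linear quantiles. Transposing the table gives the reverse regression. This is the family (P1). The expression under the root in $c_\theta$ is the discriminant in Plackett's (1965) construction, although $c_\theta$ is not Plackett's density.

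**Reversible longitudinal processes.** Consider a stationary first-order quantile autoregression (Koenker and Xiao, 2006) whose consecutive pairs satisfy (C1). It is time reversible exactly when a consecutive pair is exchangeable. The reversible processes therefore correspond to the exchangeable bivariate laws in Theorem 2. For dependent autoregressions with constant coefficients, reversibility forces normality (Weiss, 1975). In contrast, (3.1) defines a reversible process with uniform margins.

**Models without a linear reverse.** Let $Q_Y(\tau\mid x)=\Phi^{-1}(\tau)+\tau x$ for $0<x<1$, where $\Phi$ is the standard normal distribution function. No arc of this coefficient curve lies on a line or a conic. By Theorem 1, no covariate distribution makes the reverse regression linear under (C1) and (C2). Next consider a heteroscedastic model with normal errors, as in Setups (III) and (IV) of Ma et al. (2023). By Theorem 1 and Lemma 5, under (C1) no covariate that enters the scale can have linear quantiles on $(0,1)$.

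## 5. Discussions

Our results place no restriction on a globally linear model used in one direction, such as that of Ma et al. (2023). They show that its flexibility depends on singling out a response. Under (C1), a connected system of three or more variables, linear at all levels and in all directions, belongs to one of finitely many parametric families. Fitted coefficient curves outside those families have to be read as approximations.

Condition (C1) excludes atoms, including structural zeros. Some such condition is needed, since any two binary variables have linear quantiles in both directions. We have not treated nonconvex supports or approximate compatibility.

## Supplementary Material

### S1. Preliminary lemmas

A *section* of $\Omega$ is a nonempty intersection with a line parallel to a coordinate axis.

**Lemma 1.** *Let $(Z,Y)$ satisfy (C1), where $Z$ may be a vector, and let $I_Z$ be the projection of $\Omega$ on the $Z$ coordinates. Suppose $Y$ has linear quantiles $Q(\tau\mid z)$ on an open interval $\Delta$. Then $Z$ has a continuous positive density $f_Z$ on $I_Z$. For all $z\in I_Z$ and $\tau\in\Delta$, the point $(z,Q(\tau\mid z))$ lies in $\Omega$ and*

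$$
\partial_\tau Q(\tau\mid z)=f_Z(z)/f\{z,Q(\tau\mid z)\}.
$$

*In particular, the coefficient curve is $C^1$ with nonzero derivative. If $\Delta=(0,1)$, then $Q(\cdot\mid z)$ maps onto the section above $z$. Each end of that section is then either infinite for all $z$ or affine in $z$.*

*Proof.* For almost every $z$, the quantile points lie in $\Omega$ and

$$
\int_{Q(\tau_1\mid z)}^{Q(\tau_2\mid z)}f(z,y)\,dy=(\tau_2-\tau_1)f_Z(z).
$$

Every point of $I_Z$ is a convex combination of such $z$, so all quantile points lie in $\Omega$. The left side is then continuous in $z$. It defines a continuous positive version of $f_Z$ for which the identity holds everywhere. The inverse function theorem gives the derivative.

By convexity, each end of the section is either always infinite, or finite and continuous in $z$. When $\Delta=(0,1)$, it equals a limit of the affine functions $Q(\tau\mid\cdot)$ almost everywhere, and hence everywhere. ∎

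Until the end of the proof of Theorem 1, assume its hypotheses. Let $L_u$ and $M_v$ be the lines $y=\alpha(u)+\beta(u)x$ and $x=\gamma(v)+\delta(v)y$. Let $\Omega_\Delta$ consist of the points of $\Omega$ that lie on some $L_u$ and some $M_v$. By Lemma 1, the levels $u(x,y)$ and $v(x,y)$ are $C^1$ there, and

$$
f_X(x)J_2=f_Y(y)J_1,\qquad J_1=\alpha'(u)+\beta'(u)x>0,\quad J_2=\gamma'(v)+\delta'(v)y>0. \tag{S.1}
$$

**Lemma 2.** *No $L_u$ equals an $M_v$, and $(u,v)$ are local coordinates on $\Omega_\Delta$. The set $\Omega_\Delta$ is open and convex, and it meets every $L_u$ and every $M_v$.*

*Proof.* Suppose $L_u=M_v$. Put $X^*=\alpha(u)+\beta(u)X$ and $A=\{Y\le X^*\}$. Both $P(A\mid X)$ and $P(A\mid Y)$ are constant, so both equal $u$. Therefore

$$
E\{(1_A-u)(\arctan X^*-\arctan Y)\}=0.
$$

The integrand is positive almost surely, a contradiction. The two lines through a point of $\Omega_\Delta$ are thus distinct, so the Jacobian $(\beta\delta-1)/(J_1J_2)$ of $(u,v)$ is nonzero.

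The part of $\Omega$ covered by either family is an increasing union of open convex sets. Hence $\Omega_\Delta$ is open and convex.

Suppose $L_u\cap\Omega$ meets no $M_v$. It then lies on the same side of all of them, say the left. The part of $\Omega$ to the right of $M_v$ is convex and misses $L_u$, so $1-v\le\max(u,1-u)$. Letting $v\downarrow\epsilon$ contradicts $u\in\Delta$. The argument for $M_v$ is the same. ∎

Call a point of $\Omega_\Delta$ with levels $(u_0,v_0)$ *admissible* if $\beta(u_0)\ne0$, and either $\delta(v_0)\neq0$ or $\delta\equiv0$ near $v_0$. In the second case $J_2$ is a function of $x$. We then replace $v$ by $\gamma(v)$ and $f_X$ by $f_XJ_2$ locally, so that (S.1) holds with $J_2=1$.

The next lemma uses a standard averaging device for functional equations (Járai, 2005).

**Lemma 3.** *Near an admissible point, $f_X,f_Y,\alpha,\beta,\gamma,\delta$ are $C^\infty$.*

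*Proof.* Let $\chi$ be a smooth function with integral one, supported close to the $y$ coordinate of the point. By (S.1),

$$
\log f_X(x)=\text{constant}+\int\chi(y)\log J_1\,dy-\int\chi(y)\log J_2\,dy.
$$

In the first integral substitute $y=\alpha(u)+\beta(u)x$, with $dy=J_1\,du$. The second vanishes if $J_2=1$. Otherwise substitute $y=\{x-\gamma(v)\}/\delta(v)$, with $dy=-J_2\,dv/\delta(v)$. The new integrands have compact support and jointly continuous $x$ derivatives of all orders. Thus $f_X$ is smooth. Averaging over $x$ and using $\beta\ne0$ shows that $f_Y$ is smooth.

Fix distinct $v_1,v_2$ near $v_0$. The intersection $(x_i,y_i)$ of $L_u$ and $M_{v_i}$ is a smooth function of $(\alpha(u),\beta(u))$, and $x_1\ne x_2$. The equations

$$
\alpha'+\beta'x_i=f_X(x_i)\{\gamma'(v_i)+\delta'(v_i)y_i\}/f_Y(y_i),\qquad i=1,2,
$$

therefore form a smooth autonomous differential equation for $(\alpha,\beta)$. So $(\alpha,\beta)$ is smooth, and the same argument applies to $(\gamma,\delta)$. ∎

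### S2. Proofs of Theorem 1 and Corollary 1

Represent $L_u$ and $M_v$ by $\ell_u=(\beta,-1,\alpha)$ and $m_v=(-1,\delta,\gamma)$. Put $K=\det(\ell,\ell',\ell'')$, which vanishes exactly when the curve $(\alpha,\beta)$ has zero curvature.

We use three classical facts over $\mathbb C$ (Harris, 1992).

- Projections of algebraic subsets of $\mathbb P^2\times\mathbb P^2$ are algebraic.
- A line not contained in a plane curve of degree $n$ meets it in $n$ points, counted with multiplicity (Bézout).
- The tangent lines of a reduced curve without linear components form a dual curve. With finitely many exceptions, a point of the dual curve is smooth, and the tangent there is the original point of contact (biduality).

**Lemma 4.** *If $K(u_0)\neq0$ at an admissible point, then $\ell_u$ and $m_v$ lie on one nondegenerate conic for $u$ near $u_0$ and $v$ near $v_0$.*

*Proof.* Work on a small coordinate rectangle $U\times V$ on which $\beta K\neq0$. Put

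$$
E_u=\ell_u'\times\ell_u,\qquad F_v=m_v\times m_v'.
$$

These are the projective points at which the lines touch their envelopes. We have $E\cdot\ell=E'\cdot\ell=E\cdot\ell'=0$, while $E'\cdot\ell'$ and $E''\cdot\ell$ equal $\pm K$. Hence $E,E',E''$ are independent, and $\ell_u$ is the tangent of the arc $E$ at $E_u$. Shrink $U$ so that this arc is strictly convex. Any complex line then contains at most two of its points, and $\ell_u$ contains only $E_u$.

*Step 1: a rational identity.* By (S.1), $-\partial_x\partial_y\log J_1=-\partial_x\partial_y\log J_2$. Let primes on $J=J_1$ denote derivatives in $u$ with $x$ fixed. Since $u_y=1/J$ and $u_x=-\beta/J$,

$$
-\partial_x\partial_y\log J=\frac{-2\beta J'^2+J(\beta J''+2\beta'J'-\beta''J)}{J^4}.
$$

At $P=(x,y,1)$ we have $J=\ell'\cdot P$, $J'=\ell''\cdot P$ and $J''=\ell'''\cdot P$. The numerator is thus a quadratic form $n_u(P)$, and

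$$
n_u(E_u)=-2\beta K^2\ne0. \tag{S.2}
$$

The other regression gives a quadratic form $\tilde n_v$ with $n_u(P)/(\ell_u'\cdot P)^4=\tilde n_v(P)/(m_v'\cdot P)^4$. Both sides are homogeneous of the same degree, so we may take $P=\ell_u\times m_v$. This yields

$$
\frac{n_u(\ell_u\times m_v)\,(F_v\cdot\ell_u)^4}{(E_u\cdot m_v)^4}=\tilde n_v(\ell_u\times m_v).
$$

For fixed $v$, the right side is a quadratic form in $\ell_u$. Hence, whenever $\sum_ic_i\ell_{u_i}\ell_{u_i}^\top=0$, the equation

$$
\sum_ic_i\,n_{u_i}(\ell_{u_i}\times m)\,(F\cdot\ell_{u_i})^4\prod_{j\ne i}(E_{u_j}\cdot m)^4=0 \tag{S.3}
$$

holds at every $(m,F)=(m_v,F_v)$. It is homogeneous in $m$ and in $F$. It therefore holds on the Zariski closure $\mathcal V\subset\mathbb P^2\times\mathbb P^2$ of these pairs, as does $F\cdot m=0$.

*Step 2: comparing poles.* We claim that, with equality understood projectively,

$$
(m,F)\in\mathcal V,\quad u\in U,\quad E_u\cdot m=0,\quad m\ne\ell_u\quad\Longrightarrow\quad F=E_u. \tag{S.4}
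$$

All but at most two levels $u'$ satisfy $E_{u'}\cdot m\neq0$. By continuity, the matrices $\ell_{u'}\ell_{u'}^\top$ at those levels span a space containing $\ell_u\ell_u^\top$. We can thus apply (S.3) with $u_1=u$, $c_1=1$ and $E_{u_j}\cdot m\ne0$ for $j>1$. Only the first term survives, so

$$
n_u(\ell_u\times m)(F\cdot\ell_u)^4=0.
$$

Now $\ell_u\times m$ is a nonzero multiple of $E_u$, so (S.2) gives $F\cdot\ell_u=0$. Together with $F\cdot m=0$, this proves (S.4).

*Step 3: the family $m_v$ is algebraic.* The projection $\mathcal C$ of $\mathcal V$ on its first factor is the Zariski closure of the arc $\{m_v\}$. The chord through distinct points $E_u$ and $E_{u'}$ cannot belong to $\mathcal C$, since (S.4) would give $E_u=F=E_{u'}$. So $\mathcal C$ is not the whole plane. The arc has no isolated points, and hence $\mathcal C$ is a curve $\{p=0\}$, with $p$ homogeneous and square-free. Differentiating $p(m_v)=0$ and using Euler's identity gives $F\times\nabla p(m)=0$ on the arc, and therefore on $\mathcal V$.

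*Step 4: the degree is two.* Let $\Lambda_u=\{m:E_u\cdot m=0\}$. Discard the finitely many $u$ for which $\Lambda_u$ is a component of $\mathcal C$ or contains a singular point of $\mathcal C$.

Suppose $\Lambda_u\cap\mathcal C$ contains some $m\ne\ell_u$. By (S.4), $\nabla p(m)$ is proportional to $E_u$, so $\Lambda_u$ is tangent to a nonlinear component of $\mathcal C$ at $m$. Thus $E_u$ lies on the dual curve $\mathcal C^*$ of the nonlinear components. By biduality, apart from finitely many $u$, the curve $\mathcal C^*$ is smooth at $E_u$ with tangent $m$. The arc $E$ has the different tangent $\ell_u$, so this intersection of the arc with $\mathcal C^*$ is isolated. There are only countably many such $u$.

For every remaining $u$, Bézout's theorem gives $\Lambda_u\cap\mathcal C=\{\ell_u\}$. By continuity, $p(\ell_u)=0$ throughout $U$. At a remaining $u$, the gradient $\nabla p(\ell_u)$ is a nonzero multiple of $E_u$. Differentiating twice gives

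$$
\ell'^\top\nabla^2p(\ell)\,\ell'=-\nabla p(\ell)\cdot\ell''\ne0.
$$

The line $\Lambda_u$ is spanned by $\ell_u$ and $\ell_u'$, so its only intersection with $\mathcal C$ has multiplicity two. Hence $\deg p=2$. The conic contains a real arc with nonzero curvature, so it is real and nondegenerate. ∎

**Proof of Theorem 1.** By Lemma 2, every $L_u$ with $\beta(u)\ne0$ contains an admissible point. Thus $\ell$ is smooth on $\{\beta\neq0\}$. By symmetry, $m$ is smooth on $\{\delta\neq0\}$.

Suppose first that both curves have zero curvature on these sets. If $\beta\equiv0$, then $(\alpha,\beta)$ lies on a line. Otherwise it traces a segment on each component of $\{\beta\ne0\}$. If a component has an endpoint $u_1\in\Delta$, its segment reaches $\beta=0$ transversally. The curve is $C^1$ with nonzero derivative, so $\beta'(u_1)\ne0$ and the adjacent component continues the same line. Neither component can return to $\beta=0$. The whole curve therefore lies on a line. The same holds for $(\gamma,\delta)$, which gives (a).

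Otherwise, after exchanging the variables if necessary, Lemma 4 gives a nondegenerate conic $\mathcal C$ containing an arc of $\ell$. Take any coordinate rectangle $U\times V$ such that $\ell$ lies on $\mathcal C$ over a subinterval of $U$. Choose $u$ inside that subinterval with $\beta(u)\ne0$; then $K(u)\ne0$. The levels $v$ for which $(u,v)$ is admissible are dense in $V$. For each of them, the conic of Lemma 4 shares an arc with $\mathcal C$ and so equals $\mathcal C$. Hence $m(V)\subset\mathcal C$, and by symmetry $\ell(U)\subset\mathcal C$. This property passes between overlapping rectangles. Since $\Omega_\Delta$ is connected and meets every quantile line, (b) follows. ∎

In higher dimensions, a $(j,k)$ *slice* is the conditional law of $(X_j,X_k)$ given the value $z$ of the other coordinates. By Fubini's theorem, almost every slice inherits (C1) and the linear quantiles of $X_j$ and $X_k$.

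**Proof of Corollary 1.** Put $w=\beta_{12}$ and $\phi_z=\alpha_1+\sum_{k>2}z_k\beta_{1k}$. Suppose the coefficient curve is not on a line. The $z$ with $\phi_z\in\operatorname{span}(1,w)$ then lie in a proper affine subspace. By Theorem 1, for almost every $z$ the curve $(w,\phi_z)$ lies on a nondegenerate conic $\mathcal C_z$. Call these $z$ good, and fix a good $z_0$. It suffices to show that $\phi_{z_1}\in\operatorname{span}(1,w,\phi_{z_0})$ for almost every $z_1$. We may assume that $z_1$, and almost every $z_t=(1-t)z_0+tz_1$ with $0<t<1$, is good.

Use $w$ as the parameter on an interval where $w'\ne0$. Solving the equation of a nondegenerate conic shows that $(d^2\phi_z/dw^2)^2=q_z(w)^{-3}$, with $q_z$ a polynomial of degree at most two. Let $R$ be the ratio of the second derivatives at $z_1$ and $z_0$. Then

$$
(1-t+tR)^2q_{z_t}^3=q_{z_0}^3
$$

for $t=1$ and almost every $t$. It follows that $R$ is a rational function. If $R$ were not constant, then for a suitable $t$ the left side would vanish at a complex point where $q_{z_0}$ does not. So $R$ is constant, and on this interval $\phi_{z_1}$ equals some $\psi=R\phi_{z_0}+c_1w+c_0$.

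On all of $\Delta$, both $(w,\psi)$ and $(w,\phi_{z_1})$ lie on $\mathcal C_{z_1}$ and have nonzero derivative. Suppose an interval of agreement ends inside $\Delta$. Near the common point, the conic consists of two half-arcs, on each of which $w$ is strictly monotone. Both curves arrive along one half-arc and leave along the other, so they continue to agree. Thus $\phi_{z_1}=\psi$ on $\Delta$. ∎

### S3. Two variables and all quantile levels

In this section $\Delta=(0,1)$. Lemma 5 covers the case studied by Narumi (1923). We prove it in the form we need.

**Lemma 5.** *Suppose $(X,Y)$ satisfies (C1), the variables are dependent, and both regressions are location–scale. If $\beta$ is not constant, the error law of $Y$ is beta, beta prime, gamma or inverse gamma. If $\beta$ is constant, it is normal when $\delta$ is also constant, and gamma otherwise.*

*Proof.* The lines $L_u$ pass through one projective point $E\notin\Omega$, which is at infinity exactly when $\beta$ is constant. Likewise, the $M_v$ pass through a point $F$. By Lemma 2, $E\neq F$ and the line $EF$ misses $\Omega$. Let $r$ be a nonzero affine function vanishing on that line, with $r=1$ if it is the line at infinity.

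If $E$ is finite, move it to the origin and put $z=y/x$ and $\mathcal D=x\partial_x+y\partial_y$. Otherwise put $z=y-\beta x$ and $\mathcal D=\partial_x+\beta\partial_y$, where $\beta\ne0$ by dependence. In either case, $\log f$ is a function of $x$ plus $G(z)$, where $e^G$ is the continuous density of the error.

Let $\kappa=\partial_x\partial_y\log f$ in the sense of distributions. Since $\mathcal D\{G(z)\}=0$, we have $\mathcal D\kappa=-2\kappa$ and $\mathcal Dr=r$ in the first case, and $\mathcal D\kappa=\mathcal Dr=0$ in the second. So $\mathcal D(r^2\kappa)=0$. The same holds for the vector field associated with $F$. The two fields are independent on $\Omega$, and hence $\kappa=C/r^2$ for a constant $C$.

A finite end of the range of $z$ gives a line through $E$ that contains a boundary segment of $\Omega$. Unless it is horizontal, it carries ends of horizontal sections. By Lemma 1 it is then a limit of the $M_v$, so it is the line $r=0$.

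For finite $E$, write $r=r_1x+r_2y$. Then $(zG')'=-C/(r_1+r_2z)^2$. According as $r_1r_2\ne0$, $r_2=0$ or $r_1=0$, the density $e^G$ is proportional to

$$
|z|^{k}|r_1+r_2z|^{l},\qquad |z|^ke^{lz},\qquad\text{or}\qquad |z|^ke^{l/z}.
$$

If $0$ were interior to the range of $z$, then $r_1\neq0$, and continuity of $G$ would force $k=0$. The density would be a pure power on a half-line ending at its singular point, or an exponential on $\mathbb R$. Neither is integrable. The range therefore runs between consecutive points among $-\infty$, $0$, the zero of $r_1+r_2z$, and $\infty$. This gives the four stated laws.

For $E$ at infinity, write $r=r_0+r_2z$. Then $\beta G''=-C/(r_0+r_2z)^2$. If $F$ is at infinity, $r_2=0$, the range is $\mathbb R$, and the law is normal. Otherwise the range is a half-line ending at $r=0$, and the law is gamma. ∎

**Lemma 6.** (a) *A conic pair is well defined, satisfies (C1), has margins $f_X$ and $f_Y$, and has linear quantiles in both directions.*

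(b) *Under alternative (b) of Theorem 1, $\Omega$ is a product of two bounded intervals or of two half-lines. Once the coordinates are placed so that $\Omega=(0,1)^2$ or $(0,\infty)^2$, the pair is a conic pair.*

*Proof.* Assume (P1) or (P2). Put $\tilde B(t)=t(a+ct)/(1+bt)$, $D=1-cst$ and $N=1+as+bt+cst$. The lines $y=s+B(s)x$ and $x=t+\tilde B(t)y$ meet at

$$
x=t(1+as)/D,\qquad y=s(1+bt)/D. \tag{S.5}
$$

Direct calculation gives

$$
x_s=\frac{x(a+cx)}{1+as},\qquad x_t=\frac{1+as}{D^2},\qquad 1+B'(s)x=\frac{N}{(1+as)D}, \tag{S.6}
$$

and the symmetric identities for $y$. On $\{(s,t)\in I^2:D>0\}$, the quantities $N$, $1+as$ and $1+bt$ are positive. For fixed $s$, the map $t\mapsto x$ is increasing and onto $I$. For fixed $x$, so is $s\mapsto s+B(s)x$. Hence (S.5) is a diffeomorphism onto $I^2$.

Let $S\sim g$ be independent of $X\sim f_X$, and let $T\sim h$ be independent of $Y\sim f_Y$. By (S.6), the constructions $Y=S+B(S)X$ and $X=T+\tilde B(T)Y$ give the same joint density exactly when

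$$
f_X(x)g(s)(1+as)=f_Y(y)h(t)(1+bt). \tag{S.7}
$$

For smooth margins, (S.6) also shows that $\Psi(s,t)=\log f_X(x)-\log f_Y(y)$ satisfies

$$
D^2\Psi_{st}=\{x(a+cx)f_X'/f_X\}'-\{y(b+cy)f_Y'/f_Y\}'. \tag{S.8}
$$

(a) The exponential factor in (2.4) is bounded. This is clear under (P1), and under (P2) integrability of $f_X$ forces $k>0$. So $g$ is a density, and we define $h$ symmetrically.

By (2.3) and (S.8), $\Psi_s$ does not depend on $t$. Letting $t\downarrow0$ gives

$$
\Psi_s=\frac{k-a}{1+as}-\frac{f_Y'(s)}{f_Y(s)}=-\frac{d}{ds}\log\{g(s)(1+as)\}. \tag{S.9}
$$

With the symmetric identity, this proves (S.7) up to a constant factor. Both constructions give probability densities, so the factor is one. Each construction is increasing in its independent variable, so both regressions have linear quantiles.

(b) Let $I_X$ and $I_Y$ be the two ranges. Neither is $\mathbb R$, since $J_1>0$ on $\mathbb R$ would force $\beta'\equiv0$, and likewise for $\delta$.

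Let $x_0$ be a finite end of $I_X$. The function $\alpha+\beta x_0$ is not constant, so $\partial\Omega$ contains a vertical segment at $x_0$. Ends of horizontal sections are affine, so every horizontal section ends at $x_0$. The line $x=x_0$ is thus a limit of the $M_v$ and belongs to the conic. The same holds for the finite ends of $I_Y$. By convexity, $\Omega=I_X\times I_Y$. If $I_X$ were bounded and $I_Y$ unbounded, every $M_v$ would be vertical, which is impossible. The opposite case is symmetric.

We may now take $\Omega=I^2$. The conic contains both coordinate axes. In line coordinates $(\xi_1,\xi_2,\xi_0)$, nondegeneracy allows us to write it as

$$
\xi_1\xi_2-a\xi_0\xi_1-b\xi_0\xi_2+c\xi_0^2=0,\qquad c\ne ab.
$$

Thus $\beta(1+a\alpha)=\alpha(b+c\alpha)$. The factor $1+a\alpha$ cannot vanish, because $c\ne ab$. Hence $\beta=B(\alpha)$, and similarly $\delta=\tilde B(\gamma)$. Both $\alpha$ and $\gamma$ increase from zero with positive derivative.

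On the square, the quantile lines tend to the other two sides as the level tends to one. This gives $a=b=-c$ and $a\ge-1$, and $c\neq ab$ excludes $a=0$ and $a=-1$. So (P1) holds. On the quadrant, the slopes are nonnegative, which gives $a,b\ge0$. The lines fill the quadrant, so $\alpha$ and $\gamma$ tend to infinity, which gives $c\ge0$. So (P2) holds.

The slopes do not vanish, so the margins are smooth by Lemma 3. The variables $S=\alpha\{u(X,Y)\}$ and $T=\gamma\{v(X,Y)\}$ are independent of $X$ and $Y$, respectively. Hence (S.7) holds and $\Psi_{st}=0$. Since $x$ and $y$ vary freely, both terms on the right of (S.8) equal one constant. This is (2.3). Finally, (S.7) and the first equality in (S.9) give (2.4). ∎

### S4. Proofs of Theorem 2 and Corollaries 2 and 3

**Sufficiency in Theorem 2.** It is enough to treat one block. Cases (a) and (b) are immediate, and (d) is Lemma 6.

In a gamma tree, let $r_j$ be $X_j$ minus the coordinates of its children, for $j\le m$, and let $\Sigma=\sum_jr_j$. The density is proportional to $\prod_jr_j^{k_j-1}$ times, respectively,

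$$
e^{-\Sigma},\qquad(1-\Sigma)^{k_0-1},\qquad(1+\Sigma)^{-k_+},\qquad x_{m+1}^{-k_+-1}e^{-(1+\Sigma)/x_{m+1}}, \tag{S.10}
$$

where the $k_j$ are the shapes and $k_+=\sum_{j=0}^mk_j$.

Changing a nonroot coordinate transfers mass between $r_j$ and the term of its parent, and leaves $\Sigma$ fixed. Its conditional law is therefore a fixed beta law between affine endpoints. Changing a root moves only $r_j$ and $\Sigma$. By (S.10), its error law is gamma, beta, beta prime or gamma, respectively, with affine location and scale. In (T4), the last coordinate is inverse gamma with scale $1+\Sigma$.

**Necessity in Theorem 2.**

*Step 1: reduction to a connected graph.* If $\beta_{jk}\equiv0$, the two variables are independent in almost every $(j,k)$ slice, so $\beta_{kj}\equiv0$. The neighbor relation is thus symmetric.

We also need a uniqueness statement. Suppose two continuous positive functions, on overlapping open convex sets, induce the same quantile functions (2.1) along every section. Through a common point, their sections coincide and the functions are proportional on them. Any two points of an open convex set are joined by a path of axis-parallel segments. The two sets are therefore equal, and the functions are proportional.

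Apply this to $f$ as a function of the coordinates in one connected component, with the others held fixed. By Lemma 1, the quantile functions do not depend on the fixed values, and nearby values give overlapping domains. Hence the component is independent of the other coordinates and satisfies (C1). We may assume that the graph is connected and $d\ge2$.

*Step 2: if some regression is not location–scale, then $\mathbf X$ is a conic pair.* For $d=2$ this follows from Theorem 1 and Lemma 6. Suppose $d\ge3$ and the regression of $X_1$ is not location–scale. Some slope $\beta_{1k}$ is then nonconstant. For every such $k$, almost every $(1,k)$ slice is a conic pair, by the first paragraph of the proof of Corollary 1 and Lemma 6.

No slope $\beta_{1k}$ is a nonzero constant. Otherwise, by Theorem 1 and Lemma 5, almost all conditional laws of $X_1$ would be normal or gamma. In a conic slice, the support leaves only gamma laws under (P2). There the ratio of the conditional quantiles at $x$ and $x'$ tends to $(1+bx)/(1+bx')$ as $\tau\downarrow0$. The gamma shapes must therefore agree, so the ratio is constant. This makes $B(s)/s$ constant, contrary to $c\ne ab$.

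Thus every neighbor of $1$ forms conic slices with it, and is itself not location–scale. By connectedness, this holds along every edge. Conic slices have product supports, so the ends of all sections are constant. After affine changes, $\Omega=(0,1)^d$ or $(0,\infty)^d$.

Fix an edge, labeled $\{1,2\}$. Write its two regressions as

$$
s_z(\tau)+w(\tau)x_2\qquad\text{and}\qquad t_z(\tau)+\delta(\tau)x_1,
$$

where $s_z$ and $t_z$ are affine in the other coordinates $z$. Let $a_z,b_z,c_z$ be the parameters of the slice, defined for almost every $z$.

On the cube, $w=a_zs_z(1-s_z)/(1+a_zs_z)$, and $s_z$ ranges over $(0,1)$. The function $as(1-s)/(1+as)$ is strictly increasing in $a$, so the range of $w$ determines $a_z$. For fixed $\tau$, the affine function $s_z(\tau)$ then takes at most two values almost everywhere, so it is constant. The same holds for $t_z$. Hence $1$ and $2$ have no other neighbors, a contradiction.

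On the orthant, we claim that for one affine function $\rho$,

$$
s_z(\tau)=\rho(z)s(\tau),\qquad t_z(\tau)=\rho(z)t(\tau). \tag{S.11}
$$

If $w$ is bounded, then $c_z=0$ and $\bar w=\sup w=b_z/a_z$. We obtain $s_z=w/\{a_z(\bar w-w)\}$ and $t_z=\delta/\{a_z(1-\bar w\delta)\}$, which is (S.11).

If $w$ is unbounded, then $c_z>0$, and both $w$ and $\delta$ increase from $0$ to $\infty$. Use $w$ as the parameter, and evaluate $t_z$ at the level where $\delta=1/w$. Then $s_z(w)$ and $s_z^*(w)=-wt_z$ are the positive and negative roots of

$$
c_zs^2+(b_z-a_zw)s-w=0.
$$

Consequently, the polynomial $z\mapsto s_z(w)s_z^*(w)/w$ does not depend on $w$. Unique factorization and continuity in $w$ give $s_z=\rho(z)s(w)$ and $s_z^*=\rho^*(z)s^*(w)$. Normalize so that $\rho=\rho^*=1$ at one conic slice. The sum of the roots is affine in $w$, so $\{\rho(z)-\rho^*(z)\}s(w)$ is affine in $w$. Since $s(w)$ is not affine, $\rho=\rho^*$. This proves (S.11).

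By (S.11), the two ends of an edge have the same other neighbors. Since the graph is connected and $d\ge3$, they have a common neighbor, say $3$. Applying (S.11) to the edges $\{1,2\}$ and $\{1,3\}$ shows that $\alpha_1$ is a multiple of both $\beta_{13}$ and $\beta_{12}$. These two functions are not proportional, because $s$ is not affine in $w$. Thus $\alpha_1\equiv0$, and the same holds at every vertex. Then $2\mathbf X$ and $\mathbf X$ have the same conditional quantile functions, and hence the same law by Step 1. This is impossible.

*Step 3: the location–scale case.* Suppose every regression is location–scale. Lemma 5, applied to slices, identifies the error laws. If one is normal, then all slopes at that vertex are constant and all of its neighbors have normal errors. By connectedness, $\Omega=\mathbb R^d$ and $\nabla\log f$ is affine, so $\mathbf X$ is Gaussian.

Otherwise, for each $j$, the density is a function of $\mathbf x_{-j}$ times one of

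$$
\text{(B)}\ \ r^{e}\tilde r^{\tilde e},\qquad\text{(G)}\ \ r^e\exp(-r/\sigma),\qquad\text{(I)}\ \ r^e\exp(-\sigma/r).
$$

Here $r,\tilde r,\sigma$ are affine and positive on $\Omega$. The functions $r$ and $\tilde r$ involve $x_j$ and are not proportional, while $\sigma$ does not involve $x_j$. Call $r$, and $\tilde r$ when present, the *walls* of $j$, and identify proportional walls. An $x_j$ section is exactly the set where the walls of $j$ are positive.

Type (B) covers two laws. For a beta error, $x_j$ enters the two walls with opposite signs. For a beta prime error, the walls can be scaled to have equal coefficients of $x_j$. Their difference then has constant sign on $\Omega$, and the larger wall has a nonzero exponent.

The functions $\omega_j=\partial_j\log f$ are rational and satisfy $\partial_k\omega_j=\partial_j\omega_k$. Differentiating across a polar hyperplane raises the order of the pole by one. So if an affine function $r$ involves both $x_j$ and $x_k$, then $\omega_j$ and $\omega_k$ have poles of the same order along $r=0$.

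It follows that a wall of $j$ involving $x_k$ is also a wall of $k$. Indeed, either its zero set contains an open piece of $\partial\Omega$, which consists of ends of $x_k$ sections, or it is the larger wall of a beta prime law and gives a pole of $\omega_k$. Walls of type (I) give double poles,ic so they involve only coordinates of type (I). For any other wall, comparing the coefficients of $r^{-2}$ in $\partial_k\omega_j=\partial_j\omega_k$ shows that its exponent $e_r$ is the same for all of its coordinates.

By the path argument of Step 1, $\Omega$ is the set where all walls are positive. The linear parts of the walls span $\mathbb R^d$. Otherwise $\Omega$ would be a union of parallel lines, along which every positive affine function, and hence every $\omega_j$, is constant. Then $\log f$ would be affine along these lines, and $f$ would not be integrable.

Form a multigraph whose vertices are the walls. A coordinate of type (B) is an edge between its two walls. A coordinate of type (G) or (I) is a *mark* on its wall. By the spanning property, a component with $n$ walls contains at most $n$ coordinates. It has at least $n-1$ edges. It is therefore an unmarked tree, an unmarked graph with one cycle, or a tree with one mark. Below we use that a positive homogeneous function on an open cone is never integrable.

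*Case 1: some component is unmarked.* Its coordinates have no neighbors outside it, so it is the only component, and $f\propto\prod r^{e_r}$. If it had a cycle, its $d$ walls would be coordinates on an orthant, and $f$ would be homogeneous. So it is a tree with $d+1$ walls.

Rescale the walls and choose signs $\varepsilon_i$ successively along the tree, so that every coordinate cancels in $\sum_{i=0}^d\varepsilon_ir_i$. For any choice of root, the signed sum over the subtree below an edge is a nonconstant affine function of that edge's coordinate alone. In particular, any $d$ walls are affine coordinates. The total sum is a constant, and it is nonzero since otherwise $f$ would be homogeneous. Normalize it to one.

If all signs are positive, the walls have a Dirichlet law, and $\mathbf X$ is of type (T2). Otherwise some edge joins a positive wall to a negative wall. That edge is beta prime, so the difference of its walls has constant sign on $\{r_i>0,\ \sum\varepsilon_ir_i=1\}$. This fails if there is a second positive wall. Hence, after relabeling, $r_0=1+\sum_{i\ge1}r_i$. Rooting the tree at $r_0$ gives (T3). In both cases, integrability makes the shapes positive.

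*Case 2: every component is a tree with one mark.* The $d$ walls are affine coordinates, and $\Omega$ is their positive orthant. No difference of two walls has constant sign, so every edge is beta. Rescale the walls by positive constants so that the edge coordinates cancel within each component. Root each tree at its marked wall. Every coordinate is now affine in the corresponding subtree sum, and the mark of component $i$ is affine in the total $t_i$ of its walls. A component of type (I) has no edges.

Write $f=e^R\prod r^{e_r}$. The derivatives of $R$ in the edge coordinates vanish, so $R$ depends only on the totals. Moreover,

$$
\frac{\partial R}{\partial t_i}=-\frac1{\sigma_i}\ \ \text{for type (G)},\qquad\frac{\partial R}{\partial t_i}=\frac{\sigma_i}{t_i^2}\ \ \text{for type (I)},
$$

where $\sigma_i$ is positive and affine in the other totals. Call two components *linked* if the corresponding mixed derivative of $R$ is not identically zero. Equality of mixed derivatives has three consequences.

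- A link between two components of type (G) would make $\sigma_i$ and $\sigma_{i'}$ proportional. This is impossible, since only the first involves $t_{i'}$.
- A link between two components of type (I) would make $t_i$ and $t_{i'}$ proportional, which is also impossible.
- A link from $i$ of type (G) to $i'$ of type (I) forces $\sigma_i\propto t_{i'}$. So $i$ has no other link.

Connectedness and $d\ge2$ leave two possibilities. There may be a single component, of type (G) with constant $\sigma$, which gives (T1). Otherwise one component of type (I), with total $t_0$, is linked to all the others. Up to an additive constant,

$$
R=-\Big(c_0+\sum_{i\ge1}c_it_i\Big)\Big/t_0,\qquad c_0\ge0,\quad c_i>0.
$$

If $c_0=0$, then $f$ is homogeneous. So $c_0>0$, and rescaling gives (T4). This proves Theorem 2. ∎

**Proof of Corollary 2.** By Step 2, every regression in such a component is location–scale. Lemma 5 gives the error laws. ∎

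**Proof of Corollary 3.** If a location–scale regression has the conditional support $(0,1)$ at every covariate value, its location and scale are constant, and the variables are independent. By Theorem 1 and Lemma 6, the remaining copulas are exactly the pairs (P1) with uniform margins. For these, $k=l=a=\theta-1$ and $\lambda=0$, so

$$
g(s)=\frac{a}{(1+as)\log\theta}.
$$

Its $\tau$th quantile is $(\theta^\tau-1)/a$, and (2.5) gives (3.1). By (S.6), the joint density is $aD/(N\log\theta)$. Finally, (S.5) gives $\{1+a(x+y)\}^2-4\theta axy=N^2/D^2$, so this density is $c_\theta$. ∎
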